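# Colliding Nerve Impulses Can Cross in a Cable with a Transcritical Phase Portrait

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two nerve impulses that meet head-on are expected to annihilate. We prove that this rule can fail in a homogeneous cable whose membrane has the transcritical phase portrait associated with calcium channels. The model is the mirrored FitzHugh–Nagumo equation with a saturating recovery sigmoid, whose two saturation levels satisfy an explicit inequality. On a long ring, and for a small time-scale ratio $\varepsilon$, a symmetric local stimulus launches two impulses. Just below a critical current they annihilate. In a window just above it they emerge from every collision, regain their speed and duration, and circulate forever, although the space-clamped membrane fires only once. The critical current lies below the space-clamped threshold for a second spike by an amount of order $\varepsilon^{5/4}|\log\varepsilon|^{-1/4}$. The window has the same order, and we compute the leading constant of the shift.

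## 1 Introduction

Franci, Drion, Seutin and Sepulchre [1] showed that calcium channels replace the fold of FitzHugh's phase portrait by a transcritical singularity. After a spike, the trajectory passes near this singularity and produces an after-depolarization potential (ADP). They stressed the robustness of this ADP and compared it with that of a multi-compartment neuron. Their analysis, however, concerns a space-clamped membrane. The present paper asks whether the new portrait also changes the laws of propagation.

The most basic of these laws is that colliding impulses annihilate, each being stopped by the refractory wake of the other [3]. A report of penetration in invertebrate axons [4] was presented as evidence against the Hodgkin–Huxley picture, and is at odds with other experiments (see [5]). Yet simulations by Aslanidi and Mornev [6] and by Argentina, Coullet and Krinsky [7] had already shown impulses surviving collisions in Hodgkin–Huxley and FitzHugh–Nagumo type cables. These two numerical studies are the closest antecedents of our result.

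Related effects have been computed in media with cross-diffusion [8] and at heterogeneities [9, 10]. Analytical results are available for very slow pulses, which rebound through their tails without touching [11, 12]. We know of no earlier proof that fast impulses survive a full collision in a homogeneous cable in which only the voltage diffuses.

We give such a proof for the transcritical portrait, covering infinitely many successive collisions. We also locate the transition between annihilation and crossing. The incoming spikes do extinguish each other, but they leave a corner in the spatial profile of the recovery variable. At the ADP, the transcritical singularity amplifies this corner into exactly one new spike.

Passage through a transcritical point is analyzed in [13] for ordinary differential equations and in [14, 15] for parabolic ones, in [15] by sub- and supersolutions. The kinematic description of fronts and backs is classical [16, 17]. The new work lies in the effect of the corner, and in controlling the fronts finely enough to exclude every other re-excitation.

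## 2 The transcritical phase portrait on a cable

Up to an affine change of variables, the mirrored FitzHugh–Nagumo model of [2], placed on a cable, reads

$$
v_t=v_{xx}+v^2-v^3-w^2+I,\qquad w_t=\varepsilon\,(S(v)-w). \tag{1}
$$

Its quadratic part is the normal form $v^2-w^2+I$ of [1]. We take $0\le x\le L/\varepsilon$ with sealed ends, $v_x=0$. By reflection, this is the same as an even solution on a ring of length $2L/\varepsilon$. The arrival of an impulse at a sealed end is then a head-on collision.

Put $f(v)=v^2-v^3$, $w_M=\sqrt{2/27}$ and $w_F=\sqrt{4/27}$. Fix

$$
0<a<w_M,\qquad b>w_F,\qquad 0<v_1<v_2<2/3 .
$$

The function $S$ is Lipschitz, takes values in $[-a,b]$, and may depend on $\varepsilon$. We assume that it saturates:

$$
S(v)\le -a+\varepsilon\quad (v\le v_1),\qquad S(v)\ge b-\varepsilon\quad (v\ge v_2). \tag{2}
$$

Examples are a fixed sigmoid that equals $-a$ below $v_1$ and $b$ above $v_2$, and a Boltzmann sigmoid whose steepness is a large multiple of $|\log\varepsilon|$. The negative resting value $w\approx-a$ is the high calcium conductance mode of [1].

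For $0\le h\le 4/27$, let $u_-(h)\le u_0(h)\le u_+(h)$ be the roots of $f=h$. The equation

$$
v_t=v_{xx}+f(v)-h \tag{3}
$$

has the front solution $\Phi_h(x-c(h)t)$, where

$$
\Phi_h(\xi)=u_-+\frac{u_+-u_-}{1+e^{(u_+-u_-)\xi/\sqrt2}},\qquad c(h)=\frac{1-3u_0(h)}{\sqrt2}.
$$

We call $s(w)=1/|c(w^2)|$ the *slowness*. As a function of $|w|$, it increases from $\sqrt2$ to $\infty$ on $[0,w_M)$ and decreases back to $\sqrt2$ on $(w_M,w_F]$. In the singular limit, a solitary impulse has slowness $s_*$ and duration $d_*/\varepsilon$, where

$$
s_*=s(a),\qquad d_*=\log\frac{a+b}{b-\sqrt{w_F^2-a^2}} .
$$

Our last assumption is

$$
s_0:=(1+3r)\sqrt2+r s_*<s_*,\qquad r:=\frac{b-w_F}{w_F+a}. \tag{4}
$$

For every $a$, it holds when $b$ is close enough to $w_F$. For instance, $a=0.2$ and $b=0.45$ give $s_0\approx2.38$ and $s_*\approx4.46$.

The cable is stimulated once, near $x=0$. Fix a continuous even function $v^0$ with values in $[u_-(a^2),u_+(a^2)]$. We require $v^0=u_-(a^2)$ outside a bounded set and $v^0\ge2/3$ on $[-R,R]$, where $R=R(a,b)$ is given by Lemma 2. A solution is *stimulated* if

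$$
|v(x,0)-v^0(x)|\le\sqrt\varepsilon,\qquad -a\le w(x,0)\le -a+\varepsilon .
$$

## 3 The outcome of a collision is decided at the ADP

Set $\delta=a\varepsilon$ and $N=\log(1/\delta)$. We parametrize the applied current by a number $\sigma$:

$$
I=\delta-\sigma\sqrt{2/\pi}\;\delta^{5/4}N^{-1/4}. \tag{5}
$$

On this scale, $\sigma=0$ is the space-clamped threshold for a second spike at the ADP [1, 13]. For $\sigma>0$ the space-clamped membrane fires only once (see Remark 1).

Fix an accuracy $\alpha\in(0,1)$. The cable *carries one impulse to the right* during $[t',t'')$ if there are functions $t^\uparrow(x)$ and $t^\downarrow(x)$ with

$$
t'\le t^\uparrow,\qquad t^\uparrow+N^2<t^\downarrow,\qquad t^\downarrow+N^2<t'',
$$

that have the following two properties.

- **Every point fires exactly once.** At each $x$, we have $v\ge v_2$ during $[t^\uparrow+N^2,t^\downarrow]$, and $v\le v_1$ during $[t',t^\uparrow)$ and $[t^\downarrow+N^2,t'')$.
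- **The impulse acquires the solitary speed and duration.** For $\alpha L/\varepsilon\le x\le x'\le L/\varepsilon$,
$$
|t^\uparrow(x')-t^\uparrow(x)-s_*(x'-x)|\le\alpha(x'-x)+\varepsilon^{-1/5},\qquad
|\varepsilon(t^\downarrow(x)-t^\uparrow(x))-d_*|\le\alpha .
$$

An impulse to the left is defined by the mirror image.

**Theorem 1.** *Assume (2) and (4). Fix $\sigma>s_0$ with $\sigma\ne s_*$, and let $I$ be given by (5). There is $L_0$ such that, for each $L\ge L_0$ and all sufficiently small $\varepsilon$, every stimulated solution of (1) behaves as follows.*

1. *(Annihilation.) If $\sigma>s_*$, the cable carries one impulse to the right during $[0,\infty)$. In particular, no point fires twice.*
2. *(Perpetual crossing.) If $s_0<\sigma<s_*$, there are times $0=t_0<t_1<t_2<\dots\to\infty$ such that the cable carries one impulse during each $[t_j,t_{j+1})$. It runs to the right for even $j$ and to the left for odd $j$.*

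On the ring, the second case describes two impulses that pass through each other twice per lap, with a delay at each collision. As with identical solitons, crossing and reflection are indistinguishable.

The following formal computation explains (5). The proof is in the Supplementary material.

Behind an impulse, $w$ passes through zero at a time $\theta(x)$. Put $\kappa=\delta^{1/4}$ and, near a point $x_0$, introduce

$$
X=\kappa(x-x_0),\quad T=\sqrt\delta\,(t-\theta(x_0)),\quad \Theta=\sqrt\delta\,(\theta(x)-\theta(x_0)),\quad V=\frac v{\sqrt\delta},\quad \Omega=\frac w{\sqrt\delta}. \tag{6}
$$

The voltage equation becomes

$$
V_T=V_{XX}+V^2-\sqrt\delta\,V^3-\Omega^2+1-\mu,\qquad
\mu=\frac{\sigma\kappa}{\sqrt{\pi T_*}},\quad T_*=\frac{\sqrt N}2, \tag{7}
$$

with $\Omega\approx\Theta-T$. Without diffusion, the threshold trajectory is $V\approx T-\Theta$. Deviations from it grow like $e^{T^2}$ and are driven by $-\Theta''-\mu$.

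Behind a single impulse, $\Theta$ is affine and the drive is negative. At a collision, $\Theta=-\kappa s_*|X|$, which adds a point source of mass $2\kappa s_*$. Physically, the neighbors on both sides are further along their ADP, and both inject current.

The source diffuses until $\kappa e^{T^2}$ is of order one, that is, until $T\approx T_*$. Its height is then $\kappa s_*/\sqrt{\pi T_*}$, which exceeds $\mu$ exactly when $\sigma<s_*$. The condition $\sigma>s_0$ ensures that the birthplace of the new impulse does not ignite again.

## 4 Conclusion

Annihilation does not follow from refractoriness and the cable equation alone. With the transcritical portrait, the ADP can stay subthreshold behind a traveling impulse and still become a spike where two impulses have met. One stimulus can then sustain activity forever in a uniform fiber.

The window is narrow, and the theorem is restricted to (1) under (2) and (4), with symmetric collisions. It says nothing about $\sigma\le s_0$ or $\sigma=s_*$, and it does not assert convergence to a periodic orbit. The extension to the Hodgkin–Huxley model with a calcium current remains open.

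## 5 Methods

### 5.1 Conventions

Solutions are extended to $x\in\mathbb R$ by even reflections. We write $y=\varepsilon x$ and $\tau=\varepsilon t$ for the *slow* coordinates, and $h=w^2-I$. All solutions considered lie in an invariant rectangle $|v|\le K_0$, $-a\le w\le b$. In particular,

$$
|w_t|\le(a+b)\varepsilon . \tag{8}
$$

Constants $C$ are independent of $\varepsilon$. They may depend on $L$ unless stated otherwise.

A *local limit* is a locally uniform limit of space-time translates of a sequence of solutions. Such limits exist along subsequences by parabolic estimates. Suppose that the solutions have existed for times tending to infinity and that $h\to h_0$ locally. Then the limit is a bounded entire solution of (3) with $h=h_0$.

Comparison with spatially constant solutions gives the following facts for $h_0\in[0,4/27]$.

- The limit lies in $[u_-(h_0),u_+(h_0)]$.
- It equals $u_-(h_0)$ if $h_0>0$ and it is nonpositive for all sufficiently negative times.
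- It equals $u_+(h_0)$ if $h_0<4/27$ and it is at least $2/3$.

If only $h\le h_0+o(1)$, the limit is a supersolution and is at least $u_-(h_0)$.

### 5.2 Classical results

We use two results on $u_t=u_{xx}+g(u)$.

**Fife and McLeod [18, Theorems 3.1 and 3.2].** Let $g$ be $C^1$ and bistable, with zeros $u_-<u_0<u_+$ and $g'(u_\pm)<0$. Let the initial data lie in $[u_-,u_+]$.

- If their lower limit at $-\infty$ exceeds $u_0$ and their upper limit at $+\infty$ is less than $u_0$, the solution converges uniformly to a translate of the traveling front.
- Suppose that $\int_{u_-}^{u_+}g>0$ and that the upper limits at $\pm\infty$ are less than $u_0$. If the data exceed a given level above $u_0$ on a sufficiently long interval, the solution converges uniformly to a pair of diverging fronts.

**Aronson and Weinberger [19, Theorem 3.1].** For $g(u)=u^2(1-u)$ on the line, every nonzero solution with values in $[0,1]$ tends to $1$ locally uniformly.

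# Supplementary material

## S.1 One run along the cable

We describe a set of states that is reproduced after each collision. Fix a small $\zeta>0$. A solution is *primed* if it satisfies the following two conditions.

**(P1)** There is a Lipschitz function $W$ on $[0,L]$ such that

$$
|w(x,0)-W(\varepsilon x)|\le\varepsilon^{4/5},\qquad |W(0)|\le\varepsilon^{1/3},\qquad |W'-W_*'|\le\zeta e^{-y},
$$

where $W_*(y)=-a+ae^{-s_*y}$.

**(P2)** The solution exists for $t\ge-\varepsilon^{-1/2}$, and $\max_x v(x,0)=v_1$. Moreover, $v<0$ for $x\ge\varepsilon^{-3/4}$ and $-\varepsilon^{-1/2}\le t\le0$.

For a stimulated solution we put $W=W_*=-a$.

**Proposition 1.** *Under the hypotheses of Theorem 1, there are $\zeta$ and $L_0$ with the following property. For $L\ge L_0$ and small $\varepsilon$, every stimulated or primed solution carries one impulse to the right during an interval $[0,t^*)$. If $\sigma>s_*$, then $t^*=\infty$. If $\sigma<s_*$, then $1/\varepsilon\le t^*<\infty$ and $(v,w)(L/\varepsilon-x,\,t^*+t)$ is primed.*

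Theorem 1 follows by induction.

It suffices to prove the proposition along a subsequence of an arbitrary sequence of such solutions with $\varepsilon\to0$. We may assume that they are all stimulated or all primed. We may also assume that their profiles, now written $W_\varepsilon$, converge uniformly to a function $W\ge-a$.

In the primed case $W(0)=0$. Taking $\zeta<a$ gives $W<0$ on $(0,L]$ in both cases. By (P2) and Section 5.1, or by continuous dependence on the stimulus,

$$
v(x,t)-u_-(W(y)^2)\to0\quad\text{uniformly for bounded } t\ge0 \text{ and } y\ge d, \tag{9}
$$

for every $d>0$.

### S.1.1 The singular limit

We define the limiting upstroke and downstroke times $U(y)$ and $D(y)$. Before the upstroke, the recovery variable should be

$$
w^0(y,\tau)=-a+(W(y)+a)e^{-\tau}.
$$

Let $U'=s(w_U)$ and $U(0)=0$, where $w_U=w^0(y,U)$. During the spike, the recovery variable should be

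$$
w^1(y,\tau)=b-(b-w_U(y))e^{U(y)-\tau}.
$$

Let $D'=s(w_D)$, where $w_D=w^1(y,D)$, and fix $D(0)$ by $w_D(0)=w_F$. Finally, define $Z$ and $P$ by

$$
ae^{Z}=W+a+(a+b)(e^D-e^U)=(w_D+a)e^D,
$$

$$
P=\frac{W_*'+(a+b)(e^DD'-e^UU')}{ae^Z}.
$$

**Lemma 1.** *For small $\zeta$, these functions are uniquely defined on $[0,L]$, and $U'$, $D'$, $P$ are continuous. There are $k>0$ and a bounded nonincreasing function $\omega$ tending to zero at infinity, both depending only on $a$ and $b$, such that*

$$
-a\le w_U<0\quad(y>0),\qquad w_M+k\le w_D\le w_F-k\min(y,1),
$$

$$
|U'-s_*|+|D'-s_*|+|D-U-d_*|+|P-s_*|\le\omega(y).
$$

*In particular, $Z\ge D+\log2$.*

*Proof.* The function $s$ is Lipschitz on $[-a,0]$. So $U$ exists and is unique, $\sqrt2\le U'\le s_*$, and $0\le w_U+a\le ae^{-\sqrt2y}$.

Extend $s$ by $\sqrt2$ beyond $w_F$. As long as $w_D>w_M$, the right side of the equation for $D$ is continuous and nonincreasing in $D$. This gives local existence and forward uniqueness. Differentiation gives, almost everywhere,

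$$
w_D'=(b-w_D)\big(s(w_D)-m\big),\qquad m=\frac{(a+b)s(w_U)-W'e^{-U}}{b-w_U}.
$$

The minimum of $(a+b)s(w)/(b-w)$ over $[-a,0]$ exceeds $\sqrt2$, and $W'\le\zeta$. For small $\zeta$, therefore, $m$ stays in a fixed compact subset of $(\sqrt2,\infty)$. Also $|m-s_*|\le Ce^{-y}$, with $C$ independent of $W$ and $L$.

Since $s$ decreases strictly from $\infty$ to $\sqrt2$ on $(w_M,w_F]$, scalar comparison gives the bounds on $w_D$. It also gives $s(w_D)\to s_*$, uniformly in $W$ and $L$. Equivalently, $w_D\to\sqrt{w_F^2-a^2}$. The remaining limits follow from the definitions. ∎

From now on we fix $\zeta$ as in Lemma 1, with also $2\zeta/a<\sigma-s_0$. We fix $h_1<2/27$ larger than both $a^2$ and $w_F^2-(w_M+k)^2$.

## S.2 Fronts in a nearly constant medium

A *nucleus* is an interval of length at least $R$ on which $v\ge2/3$.

**Lemma 2.** *There is $R$ with the following property. Let $h_0\in[0,h_1]$, let $c=c(h_0)$, and let $0<\gamma\le\gamma_0(h_0)$, where $\gamma_0(h_0)<c/4$ is small enough. There are $M\ge1/\gamma$, $C$ and $\eta>0$ such that the following statements hold for $t'\ge t+M$.*

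*(a) Let $h_0>0$ and $|h-h_0|\le\eta$. If $v(\cdot,t)\le0$ on $[x_1,x_2]$, then $v(\cdot,t')<0$ on*
$$[x_1+(c+\gamma)(t'-t),\ x_2-(c+\gamma)(t'-t)],$$
*provided this interval has length at least $C$.*

*(b) Let $h\le h_0+\eta$. If $[x_1,x_2]$ is a nucleus at time $t$, then $v(\cdot,t')>2/3$ on*
$$[x_1-(c-\gamma)(t'-t),\ x_2+(c-\gamma)(t'-t)].$$

*(c) Let $h\le\eta$. If $v(x_1,t)\ge\min(v_1,2/3-v_2)$, then $[x_1-R,x_1+R]$ is a nucleus at time $t+M$.*

*(d) Let $h_0>0$ and $|h-h_0|\le\eta$, and suppose that $v(\cdot,t)\le0$ on $[x_1,x_1+C]$. Then either $v(\cdot,t+M)<0$ on $[x_1+(c-3\gamma)M,\,x_1+2cM]$, or a nucleus meets $[x_1,x_1+C]$ at some time in $[t,t+M]$.*

*In each statement, the solution need only exist, and satisfy the hypothesis on $h$, within distance $C$ of the space-time convex hull of the sets involved.*

*Proof.* We prove a strict inequality over a bounded time interval for local limits. Arguing by contradiction, it then holds for small $\eta$ and large $C$. For (a) and (b), we use steps of length $\ell\in[M,2M]$ and iterate.

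(a) By [18], the solution of (3) with data $u_+$ on $x\le0$ and $0$ on $x>0$ is negative for $x\ge(c+\gamma)\ell$ at each large time $\ell$. Hence $v(x,t+\ell)<0$ whenever $v(\cdot,t)\le0$ on $[x-(c+\gamma)\ell,\,x+C/2]$, or on the mirror image of this interval about $x$. One of the two applies at each point of the asserted interval.

(b) Choose $R$ by the second result of [18], for $h=h_1$. By comparison, a nucleus then generates arbitrarily long nuclei for every $h_0\le h_1$. Apply the same result with $h=h_0$. If $h_0=0$, use instead a small positive $h$ with $c(h)>c-\gamma/2$.

(c) A local limit is a nonnegative supersolution for $h=0$, with a uniform gradient bound. It therefore dominates a fixed nonzero bump, and [19] applies.

(d) By compactness and the strong maximum principle, there is a small $\nu>0$ with this property: a bounded entire solution that exceeds $u_+-\nu$ at a point exceeds $2/3$ within distance $R$ of that point, at the same time.

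Lower $f-h_0$ slightly on $(u_+-\nu,u_+)$, keeping it bistable with the same zeros. The new front speed $\tilde c$ lies in $(0,c)$. Put $\gamma_0=(c-\tilde c)/4$.

Take $x_1=t=0$ and consider a local limit that is nonpositive on $[0,\infty)$ at time $0$. If it exceeds $u_+-\nu$ somewhere in $[0,\infty)\times[0,M]$, the second alternative holds.

Otherwise it solves the modified equation on that set. Compare it with the modified solution whose data are $u_+$ on $x\le A$ and $0$ on $x>A$. For large fixed $A$, this solution stays above $u_+-\nu$ at $x=0$. For large $M$, it is negative on $x\ge(c-3\gamma)M$ at time $M$. This is the first alternative. ∎

## S.3 The upstroke and the downstroke

The ADP is sensitive to the firing times on the length scale $\varepsilon^{-1/4}$. Convergence in slow coordinates is therefore not enough, and we also need local slopes.

Let $t^\uparrow(x)$ be the first time $t\ge0$ at which $v(x,t)\ge v_1$. Let $t^\downarrow(x)$ be the first time after $t^\uparrow(x)+N^2$ at which $v(x,t)\le v_2$.

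**Lemma 3.** *There is $d_0\in(0,1/2)$ such that the following hold as $\varepsilon\to0$.*

*(i) $\varepsilon t^\uparrow\to U$ and $\varepsilon t^\downarrow\to D$ uniformly in $y$.*

*(ii) $v>2/3$ for $t^\uparrow+N^2\le t\le(U+d_0)/\varepsilon$, and $v<0$ for $t^\downarrow+N^2\le t\le(D+d_0)/\varepsilon$.*

*(iii) For every $\gamma>0$, each $y_0\in(0,L]$ has a slow neighborhood in the cable on which, for small $\varepsilon$,*
$$
|t^\uparrow(x')-t^\uparrow(x)-U'(y_0)(x'-x)|\le\gamma|x'-x|+N^2 .
$$
*On a slow neighborhood of $y_0=0$,*
$$
|t^\uparrow(x')-t^\uparrow(x)|\le(U'(0)+\gamma)|x'-x|+N^2 .
$$
*The same estimates hold for $t^\downarrow$ and $D$.*

*Proof.* Steps 1–4 treat the upstroke. They use no information about what happens at a positive slow distance behind it.

**Step 1: the upstroke is not early.** For $t\le t^\uparrow(x)$ we have $w=w^0+o(1)$. Fix a small $d>0$ and solve

$$
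U_d'=s(w^0(y,U_d))-d,\qquad U_d(d)=0 .
$$

Define $\xi(t)$ by $U_d(\varepsilon\xi)=\varepsilon t$. For small $\gamma$, the function $h_\gamma=(w^0)^2-\gamma$ is positive on $y\ge d/2$, and $\xi'>c(h_\gamma)$ along the curve. We claim that

$$
v(x,t)<\Phi_{h_\gamma(y,\tau)}(x-\xi(t))\qquad\text{for } \xi(t)-N\le x\le L/\varepsilon, \tag{10}
$$

as long as $\varepsilon\xi\le L-d$.

By (9), this holds at bounded times. Suppose that there is a first contact, at times $t$ tending to infinity. By (10) at earlier times, every point within distance $N$ of the contact has $t^\uparrow\ge t-CN$. By (8), the local limit at the contact solves (3) with $h_0=\lim(w^0)^2$.

This limit is at most $u_+(h_0)<u_+(h_0-\gamma)$. So $x-\xi(t)$ cannot tend to $-\infty$ at the contact. The barrier therefore converges either to the constant $u_-(h_0-\gamma)$, or to $\Phi_{h_0-\gamma}$ moving faster than its own speed. Both are strict supersolutions for $h_0$. They cannot be touched from below for the first time, and (10) follows.

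Letting $d\to0$ gives $\varepsilon t^\uparrow\ge U-o(1)$ uniformly. It also gives $v<0$ on compact subsets of $\{0\le\tau<U(y)\}$.

**Step 2: the upstroke is not late.** Let $t^+(y)$ be the first time at which there is a nucleus centered at $y/\varepsilon$. Put

$$
e(y)=\limsup_{\varepsilon\to0}\varepsilon t^+(y)-U(y)\ge0 .
$$

We have $e(0)=0$, by the stimulus or by (P2) and Lemma 2(b,c).

Consider a small slow neighborhood of the segment $\{y\}\times[U,U+e]$. By Step 1 and (8), $|w-w_U(y)|$ is at most $(a+b)e$ there, up to an arbitrarily small error.

While $e$ is below a fixed small constant, Lemma 2(b) with $h_1$ gives $e(y')\le e(y)+C|y'-y|$ on a neighborhood of uniform size. So $e$ is Lipschitz in that range. Using Lemma 2(b) with the actual bound on $h$ then gives, almost everywhere,

$$
e'\le s\big(|w_U|+(a+b)e\big)-s(w_U)\le Ce. \tag{11}
$$

By Gronwall's inequality, $e\equiv0$.

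For small $d_0$, the regions given by Lemma 2(b) from finitely many values of $y$ cover any compact subset of $\{U<\tau\le U+d_0\}$. So $v>2/3$ on such sets, and (i) follows for $t^\uparrow$.

**Step 3: the front has bounded width.** Let $y_0>0$, or let $y_0=0$ in the stimulated case. Then $h_0=w_U(y_0)^2>0$. Put $c=c(h_0)=1/U'(y_0)$.

Work in a small slow rectangle about $(y_0,U(y_0))$, much shorter in time than in space. Choose it so that $|h-h_0|\le\eta$ on the doubled rectangle. Among the points of the cable in the rectangle, let $x_+(t)$ be the rightmost with $v\ge0$, and $x_-(t)$ the leftmost with $v\le2/3$. The width $g=x_+-x_-$ is nonnegative, and it is $o(1/\varepsilon)$ by Steps 1 and 2.

If $y_0=0$, we start at a large fixed time, when $g$ is bounded. If $y_0=L$, we stop at the first time $t_e$ at which $x_+\ge L/\varepsilon-N$.

For $t'-t\ge M$, Lemma 2(a,b) gives

$$
x_+(t')\le x_+(t)+(c+\gamma)(t'-t),\qquad x_-(t')\ge x_-(t)+(c-\gamma)(t'-t). \tag{12}
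$$

When $y_0=L$, we apply (a) between $x_+$ and its mirror image. If the length condition in (a) fails, the first inequality is trivial for $t'<t_e$.

Let $M_0$ and $C_0$ be the constants of Lemma 2 for $\gamma_0$. Apply (d) with $x_1=x_+$ at the times $t,\ t+M_0,\ t+2M_0,\dots$. Together with (a) and (b), each occurrence of the first alternative lowers $g$ by at least $1$. So the second alternative occurs from some time $\bar t\le t+M_0(g(t)+1)$ with $g(\bar t)\le g(t)$.

The resulting nucleus meets $[x_+(\bar t),x_+(\bar t)+C_0]$. By (b), it spreads in both directions at speed at least $c-\gamma>c/2$. It merges with the excited region behind it within a further time $M+2(g(t)+C_0)/c$. From then on,

$$
x_-(t')\ge x_+(\bar t)+(c-\gamma)(t'-\bar t-M_0).
$$

Combining this with (12), we obtain a constant $K$, independent of $\gamma$, such that

$$
g(t')\le2\gamma(t'-t)+cM_0\qquad\text{whenever } t'-t\ge K(g(t)+1)+M. \tag{13}
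$$

Take $\gamma\le1/(4K)$. A time step of length $K(g+1)+M$ then replaces $g$ by at most $g/2+C$. After a total time $O(g+1)=o(1/\varepsilon)$, the width is bounded. By (13), it stays bounded at all later times in the rectangle. If $y_0=0$, this initial time is itself bounded.

Now (12) gives

$$
|x_+(t')-x_+(t)-c(t'-t)|\le\gamma|t'-t|+C .
$$

For $0\le t'-t<M$, this follows by comparing both times with $t-M$. At time $t^\uparrow(x)$, the point $x$ lies between $x_-$ and $x_+$, and $x_-$ passes it a bounded time later. This gives (iii) and the local form of (ii), with bounded errors and with $\gamma$ replaced by a fixed multiple of it. If $y_0=0$, the points that fire during the initial bounded time have bounded $x$ and cause only a bounded error.

If $y_0=L$, Lemma 2(a) and the width bound give $x_-(t_e-2M)\ge L/\varepsilon-N-C$. By (b), the remaining stretch is excited within time $CN$. The additional error is smaller than $N^2$.

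**Step 4: a primed source.** Here $h\le\eta$ on a slow neighborhood of $(0,0)$. By Lemma 2(c), each point is the center of a nucleus at time $t^\uparrow(x)+M$. By (b), this nucleus persists and spreads at speed at least $1/\sqrt2-\gamma$. This proves (ii) and (iii) near $y_0=0$. A finite covering of $[0,L]$ completes the proof for the upstroke.

**Step 5: the downstroke.** The substitution $v\mapsto2/3-v$, $h\mapsto4/27-h$ preserves (3). It turns the downstroke into an upstroke, with $w_F^2-(w^1)^2$ in place of $(w^0)^2$.

We start from the curve $\tau=U+d_0/2$. Near it, (ii) for the upstroke and Section 5.1 show that $v-u_+(w^2)\to0$. This replaces (9). Up to time $t^\downarrow$ we have $w=w^1+o(1)$. Three changes to the preceding argument are needed.

*The barrier.* Up to $\tau=D(0)-d$, use the barrier $u_-(h_\gamma)$ alone, where $h_\gamma=w_F^2-(w^1)^2-\gamma$. The same contact argument applies for every small $\gamma$. It shows that the transformed voltage converges to its lower branch up to that time.

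Then insert the front along the curve

$$
D_d'=s(w^1(y,D_d))-d,\qquad D_d(d)=D(0)-d .
$$

We have $D_d<D$, so $h_\gamma>0$ on the region used if $\gamma$ is small. Forward uniqueness gives $D_d\to D$ as $d\to0$.

*The first nucleus.* Suppose that $\varepsilon t^\downarrow(x)>D(0)+d$ for all $x\le N$. A local limit at $x=0$, $\tau=D(0)+d/2$ is then a bounded entire solution of (3) with $v\ge v_2$ and $h>4/27$. This is impossible, because $f-h$ is bounded above by a negative constant on $v\ge0$. Hence Lemma 2(b,c) gives $e(0)=0$.

*Gronwall's inequality.* The function $1/c(h)$ is Lipschitz in $\sqrt h$ on $[0,h_1]$. By the upper bound on $w_D$ in Lemma 1, inequality (11) becomes $e'\le Ce/\sqrt{\min(y,1)}$. The coefficient is integrable, so again $e\equiv0$.

Step 3 applies for $y_0>0$, and Step 4 applies at $y_0=0$. ∎

### S.3.1 The time of the ADP

Let $\hat t^\uparrow$ and $\hat t^\downarrow$ be the piecewise linear interpolants of $t^\uparrow$ and $t^\downarrow$ on a uniform mesh of size comparable to $\varepsilon^{-1/6}$. By Lemma 3(iii), the interpolation errors are $O(\varepsilon^{-1/6})$. The slopes converge to $U'$ and $D'$ locally uniformly on $(0,L]$. Define $\theta$ by

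$$
ae^{\varepsilon\theta(x)}=W_\varepsilon(\varepsilon x)+a+(a+b)\big(e^{\varepsilon\hat t^\downarrow(x)}-e^{\varepsilon\hat t^\uparrow(x)}\big).
$$

Then $\varepsilon\theta\to Z$ uniformly.

Let $\mathcal R=\{\tau\ge D(y)+d_0/2\}$. Let $t^*\le\infty$ be the first time at which $v$ reaches $v_1$ in $\mathcal R$. Integrating the linear equation for $w$, and using (2) and Lemma 3(ii), we obtain

$$
\big|w+a-ae^{-\varepsilon(t-\theta(x))}\big|\le e^{-\varepsilon t}\varepsilon^{4/5}+C\varepsilon^{5/6}
\qquad\text{in }\mathcal R,\ t\le t^*. \tag{14}
$$

Next we differentiate the definition of $\theta$ and use $e^Z\ge2$. For every fixed $d>0$ and small $\varepsilon$,

$$
|\theta'(x)-P(y)|\le(\zeta/a)e^{-y}\qquad(y\ge d). \tag{15}
$$

At $y=0$ we have $ae^Z=(b-W(0))/r$ and $(a+b)e^D=(1+r)ae^Z$. Near $y=0$, therefore, $|\theta'|$ is at most

$$
(1+r)\sqrt2+r\,\frac{|W_*'(0)|+(a+b)U'(0)}{b-W(0)}+\frac{\zeta}{2a},
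$$

up to an arbitrarily small error. The middle term equals $rs_*$ in the stimulated case. In the primed case it is at most $r(s_*+2\sqrt2)$, since $a<b$. So for some $d\in(0,1)$,

$$
|\theta'(x)|\le s_0+\zeta/a<\sigma\qquad(y\le d). \tag{16}
$$

After enlarging $\omega$, still independently of $L$, we also have

$$
|\theta'(x)-s_*|\le\omega(y)\qquad(0\le y\le L). \tag{17}
$$

## S.4 Passage through the transcritical singularity

Consider (7) in the *window* $|X|\le N^3$, $-5N\le T\le4N$, or in an initial time segment of it. Assume that

$$
|V|\le C\delta^{-1/2},\qquad \Omega=\Theta-T+O(\varepsilon^{3/10}),\qquad \Theta(0)=0,\qquad \Theta'=\kappa p,\quad |p|\le C. \tag{18}
$$

By (14), these conditions hold in the coordinates (6) up to time $t^*$, with $p=\theta'$. The window lies in $\mathcal R$ because $Z\ge D+\log2$.

**Lemma 4.** *Fix $\beta\ge0$. For small $\varepsilon$ the following hold.*

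*(a) Suppose that $|p-p_0|\le\beta<\sigma$ for a constant $p_0$. If $V\le N$ in the window up to a time $T_0\in[-4N,4N]$, then $V(0,T_0)<N$.*

*(b) Suppose that $|p+s_*\operatorname{sign}X|\le\beta<s_*-\sigma$. Then (18) and $\sqrt\delta\,V\le v_1$ cannot both hold in the window up to time $N$.*

*Proof.* **A comparison estimate.** Let $V^-$ and $V^+$ be a sub- and a supersolution of (7) on $|X|\le B$, where $N^3/2\le B\le N^3$. Assume that both are $O(\delta^{-1/2})$. Assume also that $V^-+V^+\le\lambda(T)$ wherever $V^->V^+$, with $\int(|\lambda|+1)\,dT=O(N^2)$.

The cubic term is decreasing. So $\Delta=V^--V^+$ satisfies $\Delta_T\le\Delta_{XX}+\lambda\Delta$ where it is positive. Let $\Delta_0\ge0$ bound its initial values. We dominate its lateral values by

$$
C\delta^{-1/2}e^{\int(|\lambda|+1)}\,\frac{\cosh X}{\cosh B}.
$$

The maximum principle gives

$$
V^--V^+\le\Delta_0\,e^{\int\lambda}+e^{-N^3/8}\qquad(|X|\le B/2). \tag{19}
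$$

**The linear problem.** For $V=T+\varphi$, equation (7) becomes

$$
\varphi_T=\varphi_{XX}+2T\varphi+2T\Theta-\mu+\varphi^2+\rho, \tag{20}
$$

where $\rho=-\Theta^2-\sqrt\delta\,V^3+O(N\varepsilon^{3/10})$. Since $|\Theta|\le C\kappa N^3$, we have $\rho=o(\mu)$ whenever $|V|\le N^3$.

Extend $p$ to the line, preserving its hypothesis. Let $G_t$ be the heat kernel, and let $T_+=\max(T,0)$. For $0\le m\le2\mu$, define

$$
\varphi_m=-\Theta+e^{T^2}\int_{-\infty}^Te^{-u^2}\big[-\kappa\,(G_{T-u}'*p)(X)-m\big]\,du .
$$

This function solves $\varphi_T=\varphi_{XX}+2T\varphi+2T\Theta-m$. We have

$$
\int G_t'=0,\qquad \|G_t'\|_1=2G_t(0)=(\pi t)^{-1/2},\qquad G_t'*\operatorname{sign}=2G_t .
$$

It follows that, in the window,

$$
|\varphi_m|\le C_1\kappa\big(N^3+e^{T_+^2}\big). \tag{21}
$$

We also use, as $T\to\infty$,

$$
\int_{-\infty}^T\frac{e^{-u^2}\,du}{\sqrt{\pi(T-u)}}\sim T^{-1/2},\qquad
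\mu\int_{-\infty}^Te^{-u^2}du\sim\sigma\kappa\,T_*^{-1/2}. \tag{22}
$$

Define $T_1,T_2>0$ by $\kappa e^{T_1^2}=1/N$ and $\kappa e^{T_2^2}=N^2$. Both are asymptotic to $T_*$.

**Proof of (a).** Choose $\gamma>0$ with $(1-\gamma)\sigma>\beta$, and put $m=(1-\gamma)\mu$. Let

$$
\chi(T)=8C_1^2\kappa^2e^{T^2}\int_{-\infty}^Te^{2u_+^2-u^2}du\ \le\ C\kappa^2e^{2T_+^2}.
$$

For $T\le T_1$, (21) gives

$$
(\varphi_m+\chi)^2\le8C_1^2\kappa^2\big(N^6+e^{2T_+^2}\big)=\chi'-2T\chi+o(\mu).
$$

Hence $V^+=T+\varphi_m+\chi$ is a supersolution up to time $T_1$, and $V^+\le T+1$.

Apply (19) from time $-5N$, with $\lambda=N+T+1$. For $-4N\le T\le T_1$, the integral of $\lambda$ is at most $-3N^2$. So $V\le V^++e^{-N^2}$ on $|X|\le N^3/2$ at those times, as long as $T\le T_0$. This proves (a) if $T_0\le T_1$.

Otherwise, (22) gives

$$
\varphi_m(X,T_1)\le C\kappa N^3+N^{-1}T_*^{-1/2}\big(\beta-(1-\gamma)\sigma+o(1)\big).
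$$

Also $\chi(T_1)=O(N^{-2})$. Thus $V(X,T_1)\le T_1-c_1N^{-5/4}$ on $|X|\le N^3/2$, for some $c_1>0$.

Put $\psi=c_1N^{-5/4}e^{T-T_1}$. Continue with $V^+=T-\psi$ until $\psi=T$, which takes a time $O(\log N)$. After that, take $V^+=0$.

The first piece is a supersolution by (20), because $\psi(2T-\psi-1)$ is much larger than $\kappa N^4$. The second is a supersolution because $\Omega^2>1$. Throughout, $V^+\le N/2$. Estimate (19), with $\Delta_0=0$ and $\lambda=2N$, completes the proof of (a).

**Proof of (b).** Choose $\gamma\in(0,1)$ with $(1+\gamma)\sigma<s_*-\beta$, and put $m=(1+\gamma)\mu$. Since $\varphi^2\ge0$, the function $V^-=T+\varphi_m$ is a subsolution up to time $T_2$.

Apply (19) with $\lambda=2T+2C_1\kappa(N^3+e^{T_+^2})$. Its integral over $[-5N,T_2]$ is $-25N^2+o(N^2)$. Moreover,

$$
-G_t'*p\ge2s_*G_t-\beta(\pi t)^{-1/2}.
$$

By (22), for $|X|\le1$,

$$
V(X,T_2)\ge N^2T_*^{-1/2}\big(s_*-\beta-(1+\gamma)\sigma+o(1)\big)\ge N .
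$$

We finish with a test function argument of Kaplan's type [20]. Let $j(X)$ be the multiple of $\cos^4(\pi X/2)$ on $[-1,1]$ with integral one. Then $|j''|\le C\sqrt j$. Put $z=\int Vj$.

If $\sqrt\delta\,V\le v_1$, then $V^2-\sqrt\delta\,V^3\ge V^2/3$. On $[T_2,T_2+1]$ we therefore have

$$
z'\ge\frac13\int V^2j-C\Big(\int V^2j\Big)^{1/2}-CN\ge\frac{z^2}4-CN .
$$

Since $z(T_2)\ge N$, the function $z$ blows up within time $5/N$. This is a contradiction. ∎

## S.5 Proof of Proposition 1

By Lemmas 1 and 3, for large $L$ the only remaining task is to determine $t^*$ and the state at that time. Take $L_0$ so large that, for $L\ge L_0$,

$$
\omega(\alpha L)<\alpha,\qquad \omega(L-1)<|\sigma-s_*|,\qquad \frac1L\int_0^L\omega<s_*-\frac43 . \tag{23}
$$

Let $t^\sharp\le t^*$ be the first time at which $v$ reaches $N\sqrt\delta$ in $\mathcal R$. By Lemma 3(ii), this can only happen where $\tau>D+d_0$.

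**Away from the ADP.** We claim that

$$
v(x,t)\le-\sqrt\delta\quad\text{if}\quad \tau\ge D+d_0,\quad t\le t^\sharp,\quad |t-\theta(x)|\ge3N/\sqrt\delta . \tag{24}
$$

Use the coordinates (6) centered at $x$. During the preceding unit of $T$, and for $|X|\le N^3$, we have $V\le N$. By (14), we also have $|\Omega|\ge2N$. The function that decreases linearly from $N$ to $-2$ over this unit of time is thus a supersolution. Estimate (19) gives (24).

**Only the collision site can ignite.** Suppose that $t^\sharp<\infty$, and let $x^\sharp$ be a point at which the level is reached. By (24),

$$
|t^\sharp-\theta(x^\sharp)|<3N/\sqrt\delta .
$$

So the slope hypothesis of Lemma 4(a) must fail in the window centered at $x^\sharp$.

Near $y=0$, that hypothesis holds with $p_0=0$, by (16). In any other window that does not contain the end $L/\varepsilon$, it holds with $p_0=P(\varepsilon x^\sharp)$ and $\beta=2\zeta/a<\sigma$. This follows from (15) and the continuity of $P$. Therefore the window contains $L/\varepsilon$.

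**The case $\sigma>s_*$.** In a window containing $L/\varepsilon$, (17) and (23) give $|p|\le s_*+\omega(L-1)<\sigma$. So Lemma 4(a) applies there too. Hence $t^\sharp=t^*=\infty$.

**The case $\sigma<s_*$.** The even extension of $\theta$ about $L/\varepsilon$ satisfies the hypothesis of Lemma 4(b), with $\beta=\omega(L-1)$. Write $\theta_L=\theta(L/\varepsilon)$. Then $t^*\le\theta_L+N/\sqrt\delta$. Together with the location of $x^\sharp$, this gives

$$
\theta_L-4N/\sqrt\delta\le t^\sharp\le t^*\le\theta_L+N/\sqrt\delta . \tag{25}
$$

In particular, $\varepsilon t^*\to Z(L)\ge D(L)+\log2$. So the downstroke has crossed the whole cable before $t^*$, and $\max_xv(x,t^*)=v_1$. The cable carries one impulse during $[0,t^*)$.

It remains to check that the mirror image is primed. Since $\omega$ is nonincreasing, (17) and (23) give

$$
\theta_L-\theta(x)\ge\tfrac43\,(L/\varepsilon-x). \tag{26}
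$$

*Condition (P2).* Put $x_1=L/\varepsilon-\varepsilon^{-3/4}/2$. By (24)–(26), $v\le-\sqrt\delta$ on $[0,x_1]$ during $[t^\sharp-\varepsilon^{-1/2},t^\sharp]$. By (14), $h\ge N^2\delta$ on the same interval during $[t^\sharp,t^*]$. Since $f'\le1/3$, comparison gives

$$
v\le-\sqrt\delta+Ce^{2(t-t^\sharp)}\frac{\cosh x}{\cosh x_1}\qquad(0\le x\le x_1,\ t^\sharp\le t\le t^*).
$$

By (25), the right side is negative for $x\le L/\varepsilon-\varepsilon^{-3/4}$. This proves (P2).

*Condition (P1).* Define the new profile by

$$
\widetilde W(y)=-a+a\exp\Big(\varepsilon\theta\big((L-y)/\varepsilon\big)-\varepsilon t^*\Big).
$$

By (25), $|\widetilde W(0)|\le CN\sqrt\varepsilon\le\varepsilon^{1/3}$. By (14), the mirrored recovery variable differs from $\widetilde W$ by at most

$$
\tfrac12\varepsilon^{4/5}+C\varepsilon^{5/6}\le\varepsilon^{4/5}.
$$

Put $q(y)=\theta'((L-y)/\varepsilon)$. Then

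$$
\widetilde W'(y)=-(1+o(1))\,a\,q(y)\,e^{-\int_0^yq},\qquad |q(y)-s_*|\le\omega(L-y).
$$

By (26), both $|\widetilde W'|$ and $as_*e^{-s_*y}$ are at most $Ce^{-4y/3}$, with $C$ independent of $L$. So the required inequality

$$
|\widetilde W'+as_*e^{-s_*y}|\le\zeta e^{-y}
$$

holds for $y\ge y_1$, with $y_1$ independent of $L$. On $[0,y_1]$ it holds once $\omega(L-y_1)$ and $\varepsilon$ are small enough. A final increase of $L_0$ proves (P1), and with it Proposition 1 and Theorem 1. ∎

**Remark 1.** A spatially uniform solution starting at $(2/3,-a)$ follows the upper branch until $w$ reaches $w_F$, and then drops to the lower branch. Estimate (14) holds for it with $\theta$ constant. By (24) and Lemma 4(a) with $p=0$, it does not fire again when $\sigma>0$ is fixed and $\varepsilon$ is small. The persistent activity in Theorem 1 is therefore created by the collisions.
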